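# ONE TREE FOR ALL SMALL CUTS OF A SUBMODULAR FUNCTION

Claude

*Autonomous unpublished manuscript*

Cunningham's decomposition of a non-separable submodular function describes the sets on which its connectivity function is minimum. We extend the description to the sets having one of the $k+1$ smallest values, for every $k$. The decomposition can be refined so that each member is brittle, is semi-brittle, or has no such set with more than $2^k$ elements on both sides. Every such set is then a symmetric difference of sets of the members, of which only $2^{O(k^2)}$ are non-empty along any path of the tree. Uniqueness is necessarily lost. As an application, every connected network has one tree which approximates each cut within a factor depending only on the number of smaller cut weights, and not on the size of the network. For fixed $k$, the decomposition can be built, and the sets counted, in polynomial time.

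## 1. Introduction

Throughout, $E$ is a set of $n\ge 3$ elements, and $f$ is a real-valued submodular function on its subsets with $f(\emptyset)=0$. Write $\bar A=E\setminus A$. The *connectivity function* of $f$ is

$$c(A)=f(A)+f(\bar A)-f(E).$$

It is symmetric and submodular, and we call $c(A)$ the *value* of $A$. We assume that $f$ is *non-separable*: every proper non-empty subset has positive value. Any other function is a direct sum of non-separable ones [5, Theorem 6].

Let $v_0<v_1<\dots<v_N$ be the distinct values of the proper non-empty subsets. A set of value $v_k$ has *level* $k$. For integer-valued $f$, the level of $A$ is at most $c(A)-v_0$. Three cases should be kept in mind.

**Example 1.** *(Networks.)* $E$ is the vertex set of a connected graph with positive edge weights, and $c(A)$ is the weight of the edges leaving $A$.

**Example 2.** *(Graphs.)* $E$ is the edge set of a connected graph, and $c(A)$ counts the vertices incident with both $A$ and $\bar A$.

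**Example 3.** *(Matroids.)* $f$ is the rank function of a connected matroid.

Cunningham [5], following Fujishige [10] and his own work with Edmonds [6], showed that the sets of level 0 are organized by a tree. Each of them lives at one node, and the nodes carrying many of them are of two kinds, called brittle and semi-brittle. Much later work asks what becomes of this picture above the minimum. Answers are known for particular functions and particular levels; see Section 4.

We give an answer for all functions and all levels. The tree persists, and no third kind of highly decomposable node appears. A set of level $k$ need not live at one node, but it is a sum of sets which do, and along any path the number of terms is bounded in terms of $k$ alone.

Section 2 states the theorems, and Section 3 applies them to the examples. Section 4 compares them with earlier theories and shows that two of their limitations are unavoidable. The main proof is in Section 5, and algorithms are treated in Section 6.

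We shall use the following standard facts repeatedly. Symmetric difference is denoted by $\triangle$.

**Proposition 4.** *For all $X,Y,B\subseteq E$:*

(a) $c(X\triangle Y)\le c(X\setminus Y)+c(Y\setminus X)\le c(X)+c(Y)$.

(b) *If $c(B\cap X)\ge c(B)$, then $c(X\cup B)\le c(X)$. If $c(B\setminus X)\ge c(B)$, then $c(X\setminus B)\le c(X)$.*

**Proof.** For (a), apply submodularity to $X\setminus Y,\ Y\setminus X$ and then to $X,\bar Y$. For (b), apply it to $X,B$ and to $\bar X,B$. ∎

## 2. The decomposition theorem

A *cut* is a partition of the domain into two non-empty *sides*. Two cuts *cross* if each side of one meets each side of the other. A *split* is a cut of minimum value with at least two elements on each side, and a function without splits is *prime*.

Suppose the domain has at least four elements. The function is *brittle* if every cut with at least two elements on each side is a split. It is *semi-brittle* if, for some cyclic order, the splits are exactly those cuts of this kind whose sides are intervals.

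It is convenient to root the tree. Fix $r\in E$. A *decomposition* is a family $\mathcal D$ of non-empty subsets of $E-r$, called *clusters*, any two of which are nested or disjoint. It must contain $E-r$ and all one-element subsets of $E-r$.

The clusters with at least two elements are the *nodes*. The *children* of a node $C$ are the maximal clusters properly contained in it. Its *branches* are its children and $\bar C$; they partition $E$. The *member* at $C$ is the connectivity function whose elements are these branches, a set of branches having the value of its union. These are the connectivity functions of the members in [5], except that we now allow cuts which are not minimum. A *local set* at $C$ is a union of children of $C$.

We need the following from [5, Theorems 14 and 15].

**Theorem 5.** *Let $d$ be a non-separable connectivity function.*

(a) *There is a unique minimal decomposition of $d$ along splits whose members are prime, brittle or semi-brittle. Consequently, if $d$ has a split, and every split crosses another split, then $d$ is brittle or semi-brittle.*

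(b) *If $d$ is semi-brittle with at least five elements, there are $\beta\ge0$ and $\gamma>0$ such that a proper non-empty set consisting of $s$ maximal intervals has value $\beta+\gamma s$.*

To see the consequence in (a), extend any split to a decomposition into primes. This refines the unique minimal decomposition. Hence the splits used in the latter cross no split.

Call a member *$k$-prime* if each of its cuts of value at most $v_k$ has a side consisting of at most $2^k$ elements, each of value at most $v_k$. Put

$$g(k)=\prod_{j=0}^{k}3(4k+7)(3\cdot2^j+4)=2^{O(k^2)}.$$

**Theorem 6.** *Every non-separable $f$ has decompositions $\mathcal D_0\subseteq\mathcal D_1\subseteq\dots\subseteq\mathcal D_N$ with the following properties. Each node of $\mathcal D_k$ other than $E-r$ has value at most $v_k$. Each member of $\mathcal D_k$ is $k$-prime, brittle or semi-brittle, and members of the last two kinds are never refined.*

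*Moreover, if $A\subseteq E-r$ and $c(A)\le v_k$, then*

$$A=\mathop{\triangle}_{C}A_C ,$$

*where $C$ runs over the nodes of $\mathcal D_k$, each $A_C$ is a local set at $C$, and:*

(i) *Every chain of nodes contains at most $g(k)$ nodes with $A_C\ne\emptyset$.*

(ii) *Always $c(A_C)\le2c(A)$. At a $k$-prime member, $A_C$ or its complement is a union of at most $2^k+1$ branches, each of value at most $v_k$. At a semi-brittle member, $A_C$ is a union of at most $k+2$ intervals.*

(iii) *For a set $W$ of nodes let $A_W=\triangle_{C\in W}A_C$. Then $c(A_W)\le 2g(k)c(A)$. If $W$ is closed under passing to larger nodes, then $c(A_W)\le c(A)$.*

The assertion about the members would be easy by itself, since one could go on cutting for as long as possible. The difficulty is to do so without damaging the cuts that are not used. For instance, take an unweighted polygon with vertices $-m,\dots,m$, and cut along the nested intervals $[-i,i]$ and $[-i,i+1]$. All these cuts are minimum, and all members have three elements. Nevertheless the minimum cut $\{1,\dots,m\}$ requires $\Omega(m)$ terms on one chain. Theorem 6 avoids this behaviour at all levels simultaneously.

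Property (i) does not bound the total number of terms. That number can be large for only one reason.

**Corollary 7.** *Suppose there do not exist $m$ disjoint non-empty sets all of whose unions have value at most $v_k$. Then fewer than $4m\,g(k)$ of the sets $A_C$ in Theorem 6 are non-empty.*

**Proof.** Let $F$ be the set of minimal nodes with $A_C\neq\emptyset$. By (i), it suffices to show that $|F|<4m$. Suppose otherwise.

Let $W$ consist of the nodes properly containing a node of $F$. Every node of $F$ lies inside $A_W$ or outside it. So one of $A_W$ and its complement, call it $X$, is disjoint from $2m$ nodes of $F$. Divide these into two groups of size $m$.

Let $I$ and $J$ be subsets of the respective groups. By (iii), both $X\cup A_I$ and $X\cup A_J$ have value at most $v_k$. Proposition 4(a) gives $c(A_I)+c(A_J)\le2v_k$. Thus in at least one group all unions of terms have value at most $v_k$, a contradiction. ∎

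Cunningham observed that his decomposition makes it possible to count the splits, and to find one with large sides. Both problems remain tractable at every fixed level.

**Theorem 8.** *Fix $k$, and let a non-separable $f$ with $N\ge k$ be given by a value oracle. In polynomial time one can construct $\mathcal D_k$, count the sets of level $k$ of each cardinality, and find one of any prescribed cardinality if it exists.*

## 3. Applications

In Example 3 the function is integer-valued, so every set with $c(A)\le s$ has level less than $s$. The brittle and semi-brittle members are instances of the anemones and daisies of matroid theory [1]. Theorem 6 therefore assembles all separations of bounded order in a connected matroid from one tree of anemones, daisies and $k$-prime pieces. No higher connectivity or representability is assumed.

In Example 2, suppose that the maximum degree is $D$, and that $m\ge2$ disjoint non-empty edge sets have all their unions of value at most $v_k$. A vertex on the boundary of one of these sets is on the boundary of a random union with probability at least $1/2$. There are therefore at most $2v_k$ such vertices, and $m\le2Dv_k$. By Corollary 7, every separation of bounded order in a graph of bounded degree is a sum of boundedly many local sets.

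For Example 1 we obtain a numerical statement. Let $T$ be an edge-weighted tree with leaf set $E$. Write $\tau(A)$ for the least weight of a set of tree edges separating $A$ from $\bar A$.

**Theorem 9.** *Every connected network with positive weights has such a tree $T$ for which, for every $k$ and every set $A$ of level $k$,*

$$c(A)\le\tau(A)\le4(3k+4)(2^k+3)\,g(k)\,c(A).$$

*In particular, if the weights are integers and the minimum cut has weight $\lambda$, a cut of weight $\lambda+k$ is approximated within a factor $2^{O(k^2)}$, independent of $n$ and $\lambda$.*

**Proof.** Each member is a network obtained by shrinking branches. A brittle or semi-brittle network is a polygon with equal edge weights [5, Section 3].

Start from $\mathcal D_N$. At each polygon member, with branches $\bar C,B_1,\dots,B_s$ in cyclic order, add the clusters $B_1\cup\dots\cup B_i$. Join each cluster $C$ to its parent by an edge of weight $c(C)$, the parent of $E-r$ being the leaf $r$. This is $T$.

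Assume $r\notin A$. Any set of tree edges separating $A$ from $\bar A$ has a subset whose clusters have symmetric difference $A$. So $c(A)\le\tau(A)$ by Proposition 4(a).

For the upper bound, apply Theorem 6 in $\mathcal D_k$, and note that $\tau(A)\le\sum_C\tau(A_C)$. At a $k$-prime member, (ii) gives $\tau(A_C)\le(2^k+1)c(A)$. At a polygon with edge weight $w$, the set $A_C$ is a symmetric difference of at most $c(A_C)/w$ sets $B_1\cup\dots\cup B_i$, each of value $2w$. Hence $\tau(A_C)\le2c(A_C)\le4c(A)$.

It remains to check that Corollary 7 applies with $m=3k+4$. Suppose that $m$ disjoint non-empty sets have all their unions of value at most $v_k$. Divide them into three classes, minimizing the weight of the edges joining different sets of the same class. Then each set sends at most a third of its outgoing weight to its own class.

Some class contains $k+2$ sets. Adding them one at a time strictly increases the value of the union. This gives $k+2$ distinct positive values not exceeding $v_k$, which is impossible. ∎

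## 4. Earlier decomposition theories

For graphs, Dinitz and Nutov [8] represented the minimum and minimum-plus-one edge cuts, and Benczúr [2] the cuts within $6/5$ of the minimum. Carmesin and Kurkofka [3] decomposed 3-connected graphs canonically. Oxley, Semple and Whittle [17] displayed the non-sequential 3-separations of a 3-connected matroid, up to an equivalence, in a tree of flowers. Clark and Whittle [4] extended this to connectivity functions, for the separations of one order that are non-trivial with respect to a robust tangle. In their own ranges these results are sharper than ours. Theorem 6 differs in covering every set of every level.

The closest general result is that of Oum and Sokołowski [16]. For an integer-valued connectivity function, they encode the sets of value $k$ by a list of $O(n^{4k})$ Boolean lattices. Their list has no tree structure, and its parameter is the value itself. Our parameter is the level, so the minimum may be arbitrarily large and the values may be real. Levels of network cuts were studied by Vazirani and Yannakakis [21]. For general functions the ratio $c(A)/v_0$ would be of no use as a parameter: adding a large constant on all proper non-empty sets preserves submodularity and brings every ratio close to 1.

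Theorem 9 should be compared with the Gomory–Hu tree [11], which preserves a minimum cut for each pair of vertices, and with tree cut sparsifiers [18], which preserve all cuts within a factor polylogarithmic in $n$. Klein, Olver and Yeoh [12] pass to a laminar family to handle the cuts within a small constant factor of the minimum. We do not know whether the factor in Theorem 9 can be made polynomial in $k$, or can be bounded in terms of $c(A)/v_0$.

Several ingredients of our proof are borrowed. The $k$-prime members are analogous to the unbreakable parts of Cygan et al. [7]. Rounding across well-linked sets comes from Robertson and Seymour [19], and its use with exponential size thresholds from Korhonen [13] and Korhonen and Oum [14]. Cutting only along uncrossed minimum cuts is the idea of [6]; doing so relative to a set of terminals recalls Dinitz and Vainshtein [9]. The new steps are the way these are combined and Lemmas 13 and 14.

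Unlike Theorem 5, our theorem asserts no uniqueness, and it allows many terms. Both features are forced already at level 1.

**Proposition 10.** *Let $f$ be the rank function of the projective plane $PG(2,q)$, where $q\ge3$. Consider any decomposition along cuts of value at most $v_1$ whose members are 1-prime, brittle or semi-brittle. Its set of cuts is not invariant under the automorphisms of the plane. Also, some cut of level 1 is not a symmetric difference of fewer than $q-1$ local sets.*

**Proof.** Three lines do not cover the plane. Hence $v_1=2$, and the cuts of value at most 2 are those with a collinear side. Among the single points and the collinear sides of the cuts used, call the maximal ones *blocks*. They are the branches of one member.

Suppose this member were brittle or semi-brittle. In a suitable order of the blocks, take the longest collinear initial segment. That segment, the next block, and the remainder would be three collinear sets covering the plane. So the member is 1-prime.

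Consequently no line contains three one-point blocks, and there are at most $q+2$ such blocks. In particular there is a larger block. Some automorphism maps it to a set meeting it in exactly one point, and the two cuts cross. This proves the first assertion.

At least $q^2-1$ points lie in larger blocks, and each is on $q$ lines not containing its block. Some line therefore divides at least $q(q^2-1)/(q^2+q+1)>q-2$ blocks. A local set divides at most one block, which proves the second assertion. ∎

## 5. Proofs

We construct $\mathcal D_j$ from $\mathcal D_{j-1}$, beginning with the decomposition $\mathcal D_{-1}$ whose only node is $E-r$. To *add* a cut of the member at $C$ is to make a cluster of its side not containing $\bar C$. We identify sets of branches with their unions, but count their elements in the member concerned.

Brittle and semi-brittle members are left alone. Let $d$ be another member of $\mathcal D_{j-1}$, with domain $V$. Put $v=v_j$ and $p=2^j$.

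An element is *heavy* if its value is at least $v$, and *light* otherwise. A set is *thin* if it consists of at most $p$ light elements, and *small* if it consists of at most $p/2$ light elements. Then

$$d(U)\ge v\quad\text{whenever neither } U \text{ nor its complement is small.}\tag{1}$$

For $j=0$ this is the definition of $v_0$. For $j\geq1$ it holds because, inductively, $d$ is $(j-1)$-prime.

**Step 1.** A *candidate* is a set $U$ of light elements such that $d(U)\le v$ and neither $U$ nor $V\setminus U$ is thin. Its value is exactly $v$, by (1). Choose a maximal collection of pairwise disjoint, inclusion-minimal candidates, and add their cuts.

Each chosen $U$ gives a member with elements those of $U$ and one more, of value $v$. By minimality, every proper subset of $U$ of value at most $v$ is thin. So this member is $j$-prime.

What remains is the function $d'$ on the set $V'$ obtained by shrinking each chosen candidate to a heavy element. If $|V'|=2$, there is no further member and we are done. Otherwise let $R$ be the set of heavy elements of $V'$. If $R=\emptyset$, there were no candidates, so $d$ is $j$-prime and again we are done.

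In the remaining case (1) holds for $d'$, and

$$\text{every } U\subseteq V'\setminus R \text{ with } d'(U)\le v \text{ is thin.}\tag{2}$$

Indeed, any other such $U$ would contain a minimal candidate disjoint from those chosen.

**Step 2.** A subset of $V'$ is *tight* if it has value $v$ and both it and its complement meet $R$. By (1) and submodularity, if $U,U'$ are tight, and both $U\cap U'$ and $V'\setminus(U\cup U')$ meet $R$, then $U\cap U'$ and $U\cup U'$ are tight.

Two tight sets *$R$-cross* if all four intersections of their sides meet $R$. A tight set is *good* if it $R$-crosses no tight set. Add a maximal family of pairwise non-crossing good cuts of $d'$.

This completes the construction. Every cut added at stage $j$ has value $v_j$, and neither of its sides is thin.

**Lemma 11.** *Every member produced in Step 2 is $j$-prime, brittle or semi-brittle.*

**Proof.** The branches of such a member are single elements of $V'$ or good sets. Call a tight union of branches *inner* if it has at least two branches on each side.

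Suppose the member is not $j$-prime, and take a cut witnessing this. Each side has at least two branches, and each side meets $R$ by (2). So an inner set exists.

Let $U$ be any inner set. It crosses none of the added cuts and is not one of them. By maximality it is not good, so some tight set $Z$ $R$-crosses it. We claim that $Z$ can be chosen inner.

Let $B$ be a branch with more than one element. The complement of $B$ contains a side of $U$, so both sides of $Z$ meet $R\setminus B$. Since $B$ is good, $B\cap R$ lies on one side of $Z$. Adding all of $B$ to that side gives a tight set which divides $R$ in the same way. Doing this for each branch in turn proves the claim.

Now suppose that some branch is a light element $x$. Choose a minimal inner set $U$ containing $x$, and an inner set $Z$ which $R$-crosses it. By complementing $Z$ we may assume $x\in Z$. Then $U\cap Z$ is tight, and contains $x$ as well as a branch meeting $R$. It is a smaller inner set containing $x$, a contradiction.

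Thus every branch meets $R$. By (1), the minimum value of the member is $v$, so its splits are exactly the inner cuts. Each crosses another, and Theorem 5(a) applies. ∎

The first paragraph of Theorem 6 is now proved. For the rest, fix $A\subseteq E-r$ with $c(A)\le v_k$, and put $A^1=A$ and $A^0=\bar A$. A *colour* $a\in\{0,1\}$ is *admissible* for a set $B$ if

$$c(B\cap A^a)\ge c(B).$$

**Lemma 12.** (a) *Let the parts of a partition of $E$ have admissible colours, and let $Y^a$ be the union of the parts of colour $a$. If $U$ is a union of parts, then $c(U\cap Y^a)\le c(U\cap A^a)$. In particular, $c(Y^a)\le c(A)$.*

(b) *Suppose the parts in (a) are the branches of a member refined in Step 1 or Step 2, and $U$ is a side of an added cut. If $U\cap Y^a$ is not small, then $a$ is admissible for $U$.*

(c) *Throughout the construction, every branch has an admissible colour.*

**Proof.** For (a), start with $U\cap A^a$ and treat the parts inside $U$ one by one. Add a part if its colour is $a$, and remove it otherwise. By Proposition 4(b), the value never increases.

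For (b), combine (a) with (1), obtaining $c(U\cap A^a)\ge c(U\cap Y^a)\ge v=c(U)$.

For (c), a single element of $A^a$ has admissible colour $a$. A side of an added cut is not thin, so it is not the union of two small sets. Now use (b) and induction. ∎

The next two lemmas concern Step 2 at a stage $j\le k$. Give the elements of $V'$ admissible colours, so that $V'=Y^0\cup Y^1$ and $d'(Y^a)\le v_k$. Regard the new clusters as subsets of $V'$; they are good sets. Say that $P\subseteq V'$ is *nearly $a$* if $P\cap Y^{1-a}$ is thin.

**Lemma 13.** *Let $C_1\subset\dots\subset C_m$ be new clusters. Put $C_0=\emptyset$ and $P_i=C_i\setminus C_{i-1}$. One can delete at most $4k+6$ of the indices $1,\dots,m$ so that, on each remaining run of consecutive indices, the union of the $P_i$ is nearly 0 or nearly 1.*

**Proof.** Let $i_0$ be the first index for which $C_{i_0}$ is neither nearly 0 nor nearly 1. If there is none, we are done. Delete $i_0$. The indices below it have the required property.

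For $i\ge i_0$, put $\varphi_a(i)=d'(Y^a\cup C_i)$. By (1), $d'(Y^a\cap C_i)\ge v$. Proposition 4(b) therefore gives $\varphi_a(i)\le v_k$.

For $i_0\le h<i$, let $Z^a=C_h\cup(Y^a\cap C_i)$. Submodularity, applied to $Y^a\cup C_h$ and $C_i$, gives

$$\varphi_a(i)+d'(Z^a)\le\varphi_a(h)+v.\tag{3}$$

Both sides of $Z^a$ meet $R$, so $d'(Z^a)\ge v$. Hence $\varphi_a$ is non-increasing. Its values lie in $\{0,v_0,\dots,v_k\}$, so it decreases at most $k+1$ times.

Delete every $i>i_0$ with $\varphi_a(i)<\varphi_a(i-1)$ for some $a$. This removes at most $2k+2$ indices and leaves at most $2k+3$ runs above $i_0$.

Consider consecutive indices $h+1,\dots,i$ within such a run, and let $P=C_i\setminus C_h$. By (3), both $Z^0$ and $Z^1$ are tight. Proposition 4(a) gives

$$d'(P\cap Y^0)+d'(P\cap Y^1)\le2v.\tag{4}$$

*Case 1: one colour, say 1, has no heavy element in $P$.* If $P\cap Y^0$ is thin, then $P$ is nearly 1. Otherwise $d'(P\cap Y^0)\ge v$ by (1), so $d'(P\cap Y^1)\le v$ by (4). Then (2) shows that $P$ is nearly 0.

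*Case 2: both sets $H^a=R\cap P\cap Y^a$ are non-empty.* Let $h<l<i$, and put $H=R\cap(C_l\setminus C_h)$. Both $C_l\cap Z^a$ and the complement of $C_l\cup Z^a$ meet $R$. Since $C_l$ is good, it follows that $H\subseteq H^a$ or $H^a\subseteq H$.

This holds for both colours, and $H^0,H^1$ partition $R\cap P$. Therefore $H=\emptyset$ or $H=R\cap P$. As $l$ was arbitrary, all heavy elements of $P$ lie in a single one of $P_{h+1},\dots,P_i$. Delete its index. Case 1 applies on either side of it.

At most one further index is deleted from each run, so the total is at most $1+(2k+2)+(2k+3)$. ∎

Once clusters are coloured, call a node *active* if one of its children has a colour different from its own.

**Lemma 14.** *Each new cluster $C$ can be given a colour $a$ with $C\cap Y^a$ not small, in such a way that every chain of new clusters contains fewer than $(4k+7)(3p+4)$ active nodes.*

**Proof.** Say that $C$ *leans to $a$* if there is a strictly increasing chain of new clusters $B_0\subset\dots\subset B_s=C$, with $s\ge2p+2$, such that $C\setminus B_0$ is nearly $a$. In that case $C$ has more than $p$ elements of colour $a$.

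A cluster cannot lean to both colours. For suppose that a second chain, beginning at $B'$, witnesses the other colour. Then $C\setminus(B_0\cup B')$ has at most $2p$ elements. If $B_0$ and $B'$ are nested, this contradicts the length of one of the chains. If they are disjoint, then $B'$ lies in a single difference $B_i\setminus B_{i-1}$. The other differences contain at least $2p+1$ elements, again a contradiction.

Give each new cluster the colour to which it leans, if there is one. Otherwise give it any colour $a$ for which $C\cap Y^a$ is not small.

It suffices to consider a chain $C_1\subset\dots\subset C_m$ in which each cluster is a child of the next. Apply Lemma 13. There remain at most $4k+7$ runs. Take one, say $h+1,\dots,i$, whose union is nearly $a$.

For $h+2p+4\le l\le i$, both $C_l$ and $C_{l-1}$ lean to $a$. If also $P_l\subseteq Y^a$, then all other children of $C_l$ have colour $a$, and $C_l$ is inactive. At most $p$ of the sets $P_l$ in the run meet $Y^{1-a}$. So the run has at most $3p+3$ active nodes.

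Including the deleted indices, the chain has at most $(4k+7)(3p+3)+4k+6$ active nodes. ∎

**Proof of Theorem 6.** We colour the clusters as the construction proceeds, never changing a colour. Give each singleton in $A^a$ colour $a$, and give $E-r$ colour 0. All clusters other than $E-r$ will have admissible colours.

When the member at $C$ is refined, its children are already coloured. Choose an admissible colour for $\bar C$, using Lemma 12(c). In Step 1, give each new cluster $U$ any colour $a$ with $U\cap Y^a$ not small. In Step 2, use Lemma 14. The new colours are admissible by Lemma 12(b).

If $C$ was inactive, every new cluster necessarily receives its colour, so no active node is created. If $C$ was active, Step 1 replaces it by a star, which contributes at most three nodes to a chain. Step 2 replaces an active node by at most $(4k+7)(3\cdot2^j+4)$ active nodes on a chain, the old node included. Hence a chain in $\mathcal D_k$ has at most $g(k)$ active nodes.

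Let $A_C$ be the union of the children of $C$ whose colour differs from that of $C$. Then (i) holds.

Let $W$ be a non-empty set of nodes closed under passing to larger nodes. The maximal clusters outside $W$ partition $E-r$. Counting colour changes from $E-r$ downwards shows that $A_W$ is the union of those of colour 1. Together with $\{r\}$, of colour 0, they form a partition as in Lemma 12(a). Therefore $c(A_W)\le c(A)$. When $W$ contains all nodes, we obtain $A_W=A$.

Next let $F$ be a set of pairwise disjoint nodes, and let $W$ consist of the nodes properly containing one of them. Both $W$ and $W\cup F$ are closed upwards, and $A_F=A_W\triangle A_{W\cup F}$. Thus $c(A_F)\le2c(A)$. In particular, $c(A_C)\le2c(A)$. By (i), any set of active nodes can be partitioned into at most $g(k)$ sets such as $F$. This proves (iii).

Finally, fix a node $C$. Colour $\bar C$ admissibly, and let $Y$ be the union of the branches of colour 1. By Lemma 12(a), $c(Y)\le v_k$. The set $A_C$ differs from $Y$ or from $\bar Y$ in at most the branch $\bar C$. If $C=E-r$ there is no difference, and otherwise that branch has value at most $v_k$. The assertion for $k$-prime members follows.

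At a semi-brittle member with at least five elements, Theorem 5(b) shows that sets consisting of $1,2,3,\dots$ intervals have strictly increasing values. So $Y$ consists of at most $k+1$ intervals, and $A_C$ of at most $k+2$. With four elements the bound is trivial. This proves (ii). ∎

## 6. Decomposition algorithms

We now prove Theorem 8. For disjoint non-empty sets $S,T$, put

$$\kappa(S,T)=\min\{c(X):S\subseteq X\subseteq\bar T\}.$$

The minimizers are closed under union and intersection. The minimum and the smallest minimizer can be found in strongly polynomial time [20].

Write $x\to y$ if every minimizer containing $x$ contains $y$. This is a preorder, computable in polynomial time. A set $X$ with $S\subseteq X\subseteq\bar T$ is a minimizer exactly when it is closed under $\to$, since a closed set is the union of the smallest minimizers containing its elements.

Number the elements $e_1,\dots,e_n$. List the ordered pairs of distinct elements by their larger index, breaking ties in a fixed way.

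Each proper non-empty set $X$ has a *history*, defined as follows. Initially $S$ consists of the first element of $X$, and $T$ of the first element of $\bar X$. While $X$ is not a minimizer for $(S,T)$, take the first pair with $x\to y$, $x\in X$ and $y\notin X$. Add $x$ to $S$ and $y$ to $T$.

Each round strictly increases $\kappa$. So a set of level $j$ has a history of at most $j$ rounds. In particular, $v_0,\dots,v_k$ are the $k+1$ smallest values of $\kappa(S,T)$ with $|S|,|T|\le k+1$. (For computing these values, compare [15].)

**Constructing the decomposition.** In Step 1, every minimal candidate is the smallest minimizer for a pair $(S,T)$ in the member. Here $S$ consists of $p+1$ light elements, and $T$ is the set of heavy elements, or a set of $p+1$ elements if there are no heavy ones. All minimal candidates can therefore be listed.

In Step 2, consider the connectivity function $U\mapsto\kappa(U,R\setminus U)$ on $R$, computed in $d'$ and taken to be zero on $\emptyset$ and $R$. A good cut induces on $R$ either a cut with a one-element side or an uncrossed split of this function. Uncrossed splits occur in every prime decomposition, and one prime decomposition can be found in polynomial time [5, Section 6].

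Whether such a partition of $R$ is crossed by a tight set is decided by prescribing four elements and minimizing. So we can list the partitions of $R$ induced by good cuts. For each of them and each current member, we prescribe two branches on each side in all possible ways and minimize again. This finds a further cut to add whenever one exists.

**Counting.** The following lemma adapts the skew matching argument of [16] to real values and levels.

**Lemma 15.** *Suppose $\kappa(S,T)\le v_k$. Let $a_i,b_i$ $(1\le i\le\ell)$ be elements such that $a_i\to b_j$ exactly when $i=j$, and $b_i\not\to a_i$. Then $\ell\le2k+3$.*

**Proof.** Suppose $\ell\ge2k+4$. Since $a_i\not\to b_j$ for $j\ne i$, there is a smallest minimizer $Z_i$ containing $a_i$. Let $Q_i$ be the equivalence class of $a_i$ in the preorder. For a set $I$ of indices, write $Z_I$ and $Q_I$ for the corresponding unions.

Let $I\ne\emptyset$ and $j\notin I$. The minimizer $Z_I$ contains $Q_I$ and misses $Q_j$. The set $Z_I\cup Q_j$ lies between $S$ and $\bar T$, but is not a minimizer, because it contains $a_j$ and not $b_j$. Submodularity gives

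$$c(Q_I\cup Q_j)-c(Q_I)\ge c(Z_I\cup Q_j)-c(Z_I)>0.$$

It follows that $c(Q_I)>v_k$ whenever $|I|=k+2$.

Let $Z$ be the union of all the $Z_i$. Each $Z\setminus Q_I$ is closed and contains $S$, so it is a minimizer. For disjoint $I,J$ of size $k+2$, Proposition 4(a) applied to $Z\setminus Q_I$ and $Z\setminus Q_J$ gives $c(Q_I)+c(Q_J)\le2v_k$. This is a contradiction. ∎

There are $O(n^{2k+2})$ histories ending with $\kappa=v_k$, and they partition the sets of level $k$. Fix one of them.

Suppose the pair chosen in some round has larger index $m$. That it is the first violated pair means two things. First, $X\cap\{e_1,\dots,e_{m-1}\}$ is closed in the preorder restricted to these elements. Second, since the membership of $e_m$ is known, certain individual elements are prescribed to be in $X$ or out of it. We must therefore count the sets that obey individual prescriptions and are closed in at most $k+1$ restricted preorders, each satisfying Lemma 15.

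Group the elements by the equivalence relation generated by the classes of all these restricted preorders. Each set to be counted is a union of groups. Process the groups in any order, accepting or rejecting each.

For each preorder, the past decisions affect the future through only two sets: the unprocessed elements implied by an accepted element, and those which imply a rejected element. Choose a minimal collection of accepted elements $a_i$ generating the first set. Each implies an unprocessed $b_i$ implied by none of the others. Also $b_i\not\to a_i$, because the two lie in different groups. By Lemma 15 the collection has at most $2k+3$ elements. The second set is treated in the same way.

Thus at most $(n+1)^{2(k+1)(2k+3)}$ states occur at any time. For each state, record the number of partial solutions of each cardinality. This counts the required sets in polynomial time, and tracing back produces one of any attainable cardinality. The proof of Theorem 8 is complete. ∎
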